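# On the smallest covariance of X in AX = XB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Pham computed the covariance of a two-stage solution of the hand-eye equation $AX=XB$ under independent Gaussian errors on rotations and translations. We determine how small this covariance can be made by any method. Suppose that both sensors have rotation noise $\sigma$ and translation noise $\tau\le\sigma\le1$, and that the hand-eye distance lies in a fixed range away from zero. Let the $k$ motions be drawn independently from a bounded, compactly supported density that is bounded below on some open set. The minimax mean squared error then has order $\sigma^2$ for $k=5$, $\sigma\tau+\sigma^3$ for $k=6$, $\tau^2\log(e\sigma/\tau)+\sigma^2\tau$ for $k=7$, and $\tau^2/k$ for $k\ge8$. Thus eight motions remove the effect of rotation noise, and seven do not. The last rate is attained without reading any rotation measurement. For $k\ge9$ we also find the exact optimal covariance as $\tau/\sigma\to0$.

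## I. Introduction

When a camera is carried by a robot hand, each motion $A$ of the hand and the corresponding motion $B$ of the camera satisfy $AX=XB$, where $X$ is the unknown pose of the camera on the hand. Nguyen and Pham [1] derived the first-order covariance of an estimate of $X$ from noisy pairs $(A_i,B_i)$. Following [2], they estimate the rotation of $X$ from the measured rotations, and then pass its uncertainty on to the translation.

This paper asks how much of that uncertainty is unavoidable.

### Motivations

A central concern of [1] is that small orientation errors become large position errors at working distance. In a two-stage method, better translation measurements do nothing to reduce the orientation error. It is natural to ask whether rotation noise limits every method in this way.

Nguyen and Pham also propose using the covariance to choose the number of measurements. That choice requires bounds that are valid for small $k$. As we shall see, the error is then governed by near-singular data and by competing solutions, which a first-order covariance does not describe.

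### Related works

Solving for rotation and translation simultaneously is a classical remedy for error propagation between stages [3]. Brookshire and Teller [4] derived a Cramér–Rao bound for the joint problem, and joint estimators with uncertainty models are developed in [5]–[8]. These uncertainty analyses are local and of first order. We are not aware of matching finite-sample upper and lower bounds for unequal rotation and translation noise.

Several methods dispense with some rotation data. Motions known to be pure translations determine the rotation of $X$ but not its translation [9]. The method of [10] needs no hand orientation, and that of [11] needs no target orientation, but each uses the rotations of the other sensor. The closest work is by Cheng, Wise and Kelly [12], who calibrate two planar radars from linear velocities alone. They recover the yaw and the direction of the baseline, and show that its length is unidentifiable. With finite spatial motions we recover all six parameters.

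Our equations are those of a Gough–Stewart platform, for which we refer to [13]. The proofs use several established tools: volumes of tubes [14], moment-corrected quadric fitting [15], two-point and local minimax bounds [16], [17], and the geometry of folds and cross-caps [18].

### Contribution and organization of the paper

We work in the noise model of [1], with random motions as in its synthetic experiments and with the hand-eye distance bounded away from zero. For $\tau\le\sigma\le1$ we find the order of the smallest mean squared error for every $k\ge5$ (Theorem 1). For fixed $k\ge8$, the worst-case error of any two-stage method exceeds this optimum by a factor of order at least $(\sigma/\tau)^2$. For $k\le5$, no method can go below order $\sigma^2$.

Section II states the assumptions and eliminates the rotations from $AX=XB$. Section III proves the matching bounds. Section IV derives the exact limiting covariance for $k\ge9$, and Section V discusses the scope of the results. The Appendix shows that the minimal translation-only problem generically has 20 complex solutions.

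## II. Background

### A. Formulation of the calibration problem

We write $X=(R,t)$ for the map $x\mapsto Rx+t$ and for its $4\times4$ matrix. After choosing a unit of length, we assume that $X$ belongs to
$$\mathcal X=\{(R,t)\in SE(3):1\le|t|\le L\},$$
where $L>1$ is fixed.

The true hand motions $\bar A_i=(Q_i,\bar a_i)$, $1\le i\le k$, are independent with law $\mu$. We assume that $\mu$ has compact support and a bounded density with respect to Haar measure. We also assume that this density is bounded below on some nonempty open set $U$, which may be arbitrarily small.

The true camera motions are $\bar B_i=X^{-1}\bar A_iX$. Their translation parts $\bar b_i$ satisfy
$$R\bar b_i+t-\bar a_i=Q_it.\tag{1}$$

### B. Representation of the uncertainties

As in [1], each rotation is observed after left multiplication by $\exp([\xi])$, and each translation after addition of a vector $\xi$. Here $[\xi]x=\xi\times x$. The vectors $\xi$ are centred Gaussian, independent of each other and of the motions.

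Fix $0<\kappa\le1$. For both sensors, the rotation covariances lie between $\kappa\sigma^2I$ and $\sigma^2I$, and the translation covariances lie between $\kappa\tau^2I$ and $\tau^2I$. They do not depend on $i$. The measurements are $A_i,B_i$, with translation parts $a_i,b_i$.

For $z=(\omega,w)\in\mathbb R^6$, put $X\oplus z=(\exp([\omega])R,\,t+w)$. An estimate is written $\hat X=X\oplus\hat z$ with $|\hat\omega|\le\pi$, and $d(\hat X,X)=|\hat z|$ is a metric. Our figure of merit is
$$V_k=\inf_{\hat X}\ \sup_{X\in\mathcal X}\ \mathbb E\,d(\hat X,X)^2 .$$
The expectation is over motions and noise, so it is the trace of the Monte-Carlo covariance of [1], with the rotation and translation blocks added. Estimators may be biased, and may use $\mu$ and the noise covariances.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mu,L,\kappa$ unless stated otherwise.

### C. An equation without rotation measurements

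Taking lengths in (1) eliminates $Q_i$:
$$F(X;\bar a_i,\bar b_i)=0,\qquad F(X;a,b):=\tfrac12\big(|Rb+t-a|^2-|t|^2\big).\tag{2}$$
Thus $X$ is the pose of a platform with anchors $0,\bar b_1,\dots,\bar b_k$ over a base with anchors $0,\bar a_1,\dots,\bar a_k$, all of whose legs have the same unknown length. We call (2) the *leg equation*.

**Proposition 1.** *For six generic pairs $(a_i,b_i)$, the leg equations have exactly 20 solutions in $SO(3,\mathbb C)\times\mathbb C^3$.*

The proof is in the Appendix and is not needed elsewhere. Since 20 is even, generic real data with one real solution have a second one.

## III. Derivation of the smallest covariance of X

**Theorem 1.** *Under the assumptions of Section II, for all $0<\tau\le\sigma\le1$,*
$$V_k\asymp\begin{cases}\sigma^2,&k=5,\\ \sigma\tau+\sigma^3,&k=6,\\ \tau^2\log(e\sigma/\tau)+\sigma^2\tau,&k=7,\\ \tau^2/k,&k\ge8.\end{cases}$$
*For $k<5$ one has $V_k\gtrsim\sigma^2$. For $k\ge8$, the bound is attained by an estimator that uses only $a_1,b_1,\dots,a_k,b_k$.*

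Subsections A–C prove the upper bounds, and D–F prove the lower bounds.

### A. Probability that a wrong X fits one motion

Fix the true $X\in\mathcal X$. For a candidate $X'=X\oplus z$, write
$$S=\exp([\omega]),\qquad t'=t+w,\qquad G=X'X^{-1}=(S,v),\qquad v=t'-St .$$
For a true motion $A=(Q,a)$, the noise-free residuals of $X'$ are
$$f(z,A)=\tfrac12\big(|A^{-1}GAt|^2-|Gt|^2\big),\qquad K(z,A)=A^{-1}GA-G .$$
Indeed, if $B=X^{-1}AX$ has translation $b$, then $f=F(X';a,b)$ and $AX'-X'B=-AKX$. Both residuals are smooth and vanish at $z=0$.

We use the domain $\mathcal D=\{z:|\omega|\le4,\ \tfrac12\le|t'|\le L+1\}$, on which $\|S-I\|+|v|\asymp|z|$. Put
$$h(z)=|t\times S^\top t'|+|S^\top t'-t'| .$$
Then $h(z)\lesssim|z|$. The function $h$ vanishes on the screw motions about the hand-eye baseline.

**Lemma 1.** *For $0\ne z\in\mathcal D$, $\varepsilon>0$ and $0<\eta\le\infty$,*
$$\mu\{A:|f|\le\varepsilon,\ \|K\|\le\eta\}\lesssim\frac{\varepsilon}{|z|}\min\Big(1,\frac{\eta}{h(z)}\Big).$$

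*Proof.* It suffices to bound Haar measure on a region $|a|\le C_0$. Let $n=(S-I)a+v$, so that $|A^{-1}GAt|=|SQt+n|$.

*Step 1: the bound $\varepsilon/|z|$.* For fixed $a$, the residual $f$ equals $n\cdot SQt$ plus a constant. If $Q$ is uniform, this is uniform on an interval of length $2|n||t|$. Hence $|f|\le\varepsilon$ has probability at most $\varepsilon/|n|$.

If $|v|\ge2C_0\|S-I\|$, then $|n|\ge|v|/2\gtrsim|z|$. Otherwise $\|S-I\|\gtrsim|z|$, and $|n|$ is at least $\|S-I\|$ times the distance from $a$ to the screw axis of $G$. The inverse distance to a line is integrable over a fixed ball of $\mathbb R^3$, uniformly in the line. In both cases, integration over $a$ gives $O(\varepsilon/|z|)$.

We may now assume that $\eta\le c\,h(z)$ with $c$ small. Put $\delta=\eta/|z|\lesssim c$.

*Step 2: nearly commuting motions.* In a bounded region, the set $\{\|K\|\le C\eta\}$ has measure $O(\delta^2)$. To see this, note that on this set
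$$|Qv-n|\lesssim\eta,\qquad \|Q^\top SQ-S\|\lesssim\eta .$$
If $|v|\ge\|S-I\|$, the first inequality confines $Qv/|v|$, for each $a$, to a cap of radius $O(\delta)$. Otherwise let $e_S$ be the unit axis of $S$. The second inequality gives $|(S-I)Qe_S|\lesssim\eta$, which confines $Qe_S$ to two such caps.

*Step 3: variation of $f$.* Consider a twist $\zeta(x)=\alpha\times x+\beta$ and the flow $A\mapsto Ae^{s\zeta}$, which preserves Haar measure. Write $G'=A^{-1}GA$, with rotation part $S'$. Along the flow,
$$\frac{dK}{ds}=(G'-I)\zeta-\zeta(G'-I)=O(|z||\zeta|),$$
$$\frac{df}{ds}=\alpha\cdot(t\times S'^\top G't)+\beta\cdot(S'^\top G't-G't).$$
Choose $(\alpha,\beta)$ to be the unit vector along $(t\times S^\top t',\,S^\top t'-t')$. Since $G'=G+K$, we have $df/ds\gtrsim h(z)$ wherever $\|K\|=O(\eta)$, provided that $c$ is small enough.

Let $E$ be the set in the lemma, restricted to $|a|\le C_0$. For $0\le s\le\delta$, the flow carries $E$ into a set $E'$ as in Step 2. On each backward orbit of duration $\delta$ starting in $E'$, the function $f$ is monotone with slope $\gtrsim h(z)$ in absolute value. Therefore
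$$\delta\operatorname{vol}(E)=\int_{E'}\big|\{s\in[0,\delta]:Ae^{-s\zeta}\in E\}\big|\,dA\lesssim\delta^2\,\frac{\varepsilon}{h(z)} .\qquad\blacksquare$$

### B. Probability that some wrong X fits all motions

**Lemma 2.** *Let $k\ge5$, $0<\varepsilon\le\eta\le\infty$ and $r\ge\varepsilon$. Consider the event that some $X'\in\mathcal X$ with $r\le d(X',X)\le2r$ has $|f|\le\varepsilon$ and $\|K\|\le\eta$ for all $k$ true motions. Its probability is at most*
$$C_k\Big(\frac\varepsilon r\Big)^{k-5}\Big(1+\frac{r^2}\varepsilon\Big)\min\Big(1,\frac\eta r\Big)^4 .$$

*Proof.* We may assume that $r\lesssim1$, since otherwise the event is empty.

We first show that one fitting candidate forces a whole tube of them. Let $z$ witness the event, and put $\lambda=c\min(1,\varepsilon/r^2)$. A function $\varphi$ with $\varphi(0)=0$ and bounded second derivatives satisfies
$$|\varphi(sz)-s\varphi(z)|\lesssim(1-s)|z|^2\qquad(0\le s\le1).$$
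Hence all motions have $|f|\lesssim\varepsilon$ and $\|K\|\lesssim\eta$ on the segment $\{sz:1-\lambda\le s\le1\}$, and also on its $c\varepsilon$-neighbourhood. This tube has volume $\gtrsim\varepsilon^5\lambda r$. For small $c$, it lies in $\mathcal D_r=\mathcal D\cap\{r/2\le|z|\le3r\}$.

Next, the part of $\mathcal D_r$ where $h\le s$ has volume $O(r^2s^4)$. Indeed, on this part $|t\times w|=|t\times t'|\lesssim s$, so $w$ lies in a cylinder of volume $O(rs^2)$. Given $w$, the estimate $|\omega\times t'|\asymp|S^\top t'-t'|\le s$ confines $\omega$ to a similar cylinder. Summing over dyadic $s$ and using $k>4$, we get
$$\int_{\mathcal D_r}\min(1,\eta/h)^k\,dz\lesssim r^6\min(1,\eta/r)^4 .$$

By Lemma 1 and independence, the expected volume of the points of $\mathcal D_r$ that satisfy the enlarged residual bounds is at most $C_k(\varepsilon/r)^kr^6\min(1,\eta/r)^4$. Markov's inequality, applied at the volume of the tube, proves the lemma. ∎

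**Corollary 1.** *The exact translations of seven motions almost surely determine $X$ within $\mathcal X$.*

*Proof.* Take $k=7$ and $\eta=\infty$, let $\varepsilon\to0$, and take the union over dyadic $r$. ∎

### C. The estimators

*From five to eight motions.* Let $\hat X$ be a measurable minimizer, over $X'\in\mathcal X$, of
$$\max_{i\le k}\ \max\Big(\frac{|F(X';a_i,b_i)|}{\tau},\ \frac{\|A_iX'-X'B_i\|}{\sigma}\Big).\tag{3}$$
For $k=5$, replace $\tau$ by $\sigma$ in (3). For $k=8$, omit the second entry, so that no rotation is used.

Let $N$ be one plus the largest of the normalized noise lengths, $|\xi|/\sigma$ for rotations and $|\xi|/\tau$ for translations. It is independent of the motions and has bounded moments of every order.

Uniformly on $\mathcal X$, noise changes each entry of (3) by $O(N^2)$. The cost is therefore $O(N^2)$ at $X$, and hence at $\hat X$. It follows that the noise-free residuals of $\hat X$ satisfy
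$$|f|\le\varepsilon:=CN^2\tau,\qquad\|K\|\le\eta:=CN^2\sigma,$$
except that $\varepsilon=\eta$ for $k=5$ and $\eta=\infty$ for $k=8$. By Lemma 2,
$$\mathbb E[d(\hat X,X)^2\mid N]\lesssim\varepsilon^2+\sum_{r}\big(\varepsilon^{k-5}r^{7-k}+\varepsilon^{k-6}r^{9-k}\big)\min(1,\eta/r)^4,$$
where $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and $r\lesssim1$. The four cases are as follows.

| $k$ | Summand | Order of the bound |
|---|---|---|
| 5 | $\eta^4/r^2+\eta^3$ | $\eta^2$ |
| 6 | $(\varepsilon r+r^3)\min(1,\eta/r)^4$ | $\varepsilon\eta+\eta^3$ |
| 7 | $(\varepsilon^2+\varepsilon r^2)\min(1,\eta/r)^4$ | $\varepsilon^2\log(e\eta/\varepsilon)+\varepsilon\eta^2$ |
| 8 | $\varepsilon^3/r+\varepsilon^2r$ | $\varepsilon^2$ |

The first row uses the fact that the sum has $O(1/\eta)$ terms. Averaging over $N$ proves the upper bounds for $5\le k\le8$.

*Nine or more motions.* To gain the factor $1/k$, we remove the bias of the leg equation as in [15]. Write $F=u_0-u\cdot\phi(X)$, where
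$$u_0=\tfrac12(|a|^2+|b|^2),\qquad u=(ab^\top,\,a,\,-b),\qquad\phi(X)=(R,\,t,\,R^\top t)\in\mathbb R^{15}.$$
Let $M=\mathbb E[uu^\top]$, evaluated on the true translations.

This matrix is positive definite. A null vector would give a polynomial $a^\top Tb+p\cdot a+p'\cdot b$ that vanishes for the motions in $U$, hence by analyticity for all motions. For fixed $a$ the polynomial is affine in $b$, and by (1) the vector $b$ sweeps a sphere. So the polynomial is zero. By compactness, $M\succeq m_0I$ on $\mathcal X$ for some $m_0>0$.

For a polynomial $P$ on $\mathbb R^6$, define $P^\circ(x)=\mathbb E\,P(x+\sqrt{-1}\,\xi')$, where $\xi'$ is a copy of the translation noise of one pair. Then $P^\circ(a_i,b_i)$ is conditionally unbiased for $P(\bar a_i,\bar b_i)$. Its mean squared error is $O(\tau^2)$ when $P$ has bounded degree and coefficients.

Let $\hat M$ and $\hat m$ be the averages of $(uu^\top)^\circ$ and $(uu_0)^\circ$ over the pairs $9,\dots,k$. Since $uF$ vanishes on the true data,
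$$\mathbb E|\hat m-\hat M\phi(X)|^2\lesssim\tau^2/k,\qquad\mathbb E\|\hat M-M\|^2\lesssim1/k .$$

If $\hat M\succeq m_0I/2$, return a point of $\mathcal X$ whose image under $\phi$ is closest to $\hat M^{-1}\hat m$. Since $d(X',X)\lesssim|\phi(X')-\phi(X)|$, this case contributes $O(\tau^2/k)$ to the risk.

Otherwise, return the estimate from the first eight pairs. This case has probability $O(1/k)$ and is independent of those pairs, so it also contributes $O(\tau^2/k)$. The upper bounds of Theorem 1 are proved.

### D. Indistinguishable states

Fix any estimator. Call $\theta=(X,\bar A_1,\dots,\bar A_k)$ a *state*. Let $\pi_\theta$ be the density of the measurements given $\theta$, and let $\mathcal L(\theta)$ be the conditional mean squared error. The triangle inequality gives the two-point bound
$$\mathcal L(\theta)+\mathcal L(\theta')\ge\tfrac12\,d(X,X')^2\int\min(\pi_\theta,\pi_{\theta'}).\tag{4}$$

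First keep $R$ and the $\bar A_i$ fixed, and move $t$ by $c\tau/\sqrt k$. Only the Gaussian means $\bar b_i$ change, by a total Euclidean distance $O(\tau)$. The overlap in (4) is therefore bounded below. Averaging over the motions gives
$$V_k\gtrsim\tau^2/k\qquad\text{for every }k.\tag{5}$$

More generally, suppose that the true rotations of two states differ by $O(\sigma)$ and their true translations by $O(\tau)$, for both sensors. Then the overlap is at least a constant $c_k>0$. Indeed, each measured rotation has density $\gtrsim\sigma^{-3}$ under both states on a common ball of radius $\sigma$, as the principal branch of $\exp$ already shows. The same holds for translations with $\tau$ in place of $\sigma$, and the measurements are independent.

In particular, suppose that $\hat R$ is computed from rotations alone, as in [1]. Changing $R$ by an angle $\sigma$ and applying (4) to the rotation data shows that its worst-case mean squared error is at least $c_k\sigma^2$, for every $\tau$.

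### E. A singular configuration of motions

The remaining bounds come from a fold of the leg equations. We show that every open set $U$ contains one.

Fix $X_0=(R_0,t_0)$ in the interior of $\mathcal X$. For $A=(Q,a)$, put $m=Qt_0$. Let $F_A(X)$ be the leg residual at $X$ of the exact data generated by $X_0$ and $A$, so that
$$F_A(GX_0)=\tfrac12\big(|G(a+m)-a|^2-|Gt_0|^2\big).$$
Its derivative at $G=I$ along the twist $\zeta=(\alpha,\beta)$ is
$$\ell_A(\zeta)=(m\times\alpha)\cdot a+(m-t_0)\cdot\beta.\tag{6}$$

Take a motion in $U$ with $m\ne t_0$. Choose $\alpha$ with $m\times\alpha\neq0$, and then $\beta$ so that (6) vanishes. With this $\zeta$ fixed, let
$$Z=\{A\in U:\ell_A(\zeta)=0,\ m\times\alpha\ne0\}.$$
For every $m$ in an open piece of the sphere, $Z$ contains motions whose translations fill an open piece of a plane.

The forms $\ell_A$, $A\in Z$, have common kernel $\mathbb R\zeta$. To prove this, suppose that they annihilate $(\alpha',\beta')$. For each $m$ as above, the two affine functions of $a$ given by (6) are then proportional, with some factor $\lambda(m)$. Thus $m\cdot(\alpha'\times\alpha)=0$ on an open piece of the sphere, which gives $\alpha'=\lambda\alpha$ and $\lambda(m)=\lambda$. Then $(m-t_0)\cdot(\beta'-\lambda\beta)=0$ on the same piece, so $\beta'=\lambda\beta$.

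We can therefore choose $A_1^*,\dots,A_5^*\in Z$ with independent forms. Near $X_0$, their leg equations define a curve $G(x)X_0$ with $G(0)=I$ and tangent $\zeta$.

For fixed $m$, the second derivative of $F_A$ along this curve at $x=0$ is $|\alpha\times a|^2$ plus an affine function of $a$. It cannot vanish on an open piece of a plane. Choose $A_6^*\in Z$ where it is nonzero, and put $A_7^*=A_6^*$.

*Coordinates.* Let $\nu_i$ be the unit vector along $R_0^\top m_i^*$. For $(X,\bar A_i)$ near $(X_0,A_i^*)$, let $p_i\in\mathbb R^6$ consist of:

- the three components of $\bar a_i$;
- the two components of $\bar b_i$ orthogonal to $\nu_i$;
- a smooth function of $Q_i$ with nonzero derivative under rotation about $m_i^*$.

By (1) and the inverse function theorem, $(X,p_i)$ are local coordinates. We use the same ones for $i=6$ and $i=7$.

The remaining translation component is a smooth function $\nu_i\cdot\bar b_i=\Phi_i(X,p_i)$. It solves (2), whose derivative in this component is $|t_0|\neq0$ at the base point. Hence, if $A(p)$ is the motion with coordinates $(X_0,p)$,
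$$F_{A(p)}(X)=\Lambda_i(X,p)\,\big(\Phi_i(X_0,p)-\Phi_i(X,p)\big),\tag{7}$$
where $\Lambda_i$ is smooth and nonzero.

Extend the curve parameter $x$ to a smooth function of $X$, and put
$$y=(\Phi_1,\dots,\Phi_5,p_1,\dots,p_5),\qquad q_j=p_j\quad(6\le j\le k).$$
By (7), for $k=5,6,7$, the variables $x,y,(q_j)$ are local coordinates on the space of states. We centre them at the base state. Both $\Phi_6$ and $\Phi_7$ are given by one function $\Psi(x,y,q)$, and at the origin
$$\Psi_x=0,\qquad\Psi_{xx}\ne0,\qquad\nabla_q\Psi_x\ne0.\tag{8}$$
In view of (7), the first relation holds because $A_6^*\in Z$, the second by the choice of $A_6^*$, and the third because (6) has gradient $m\times\alpha\ne0$ in $a$.

### F. Lower bounds for five, six and seven motions

Give $X$ the uniform prior on $\mathcal X$. The density of the state is bounded below on a small coordinate box $\Omega$, so the worst-case risk is $\gtrsim\int_\Omega\mathcal L$.

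Introduce the smooth divided difference
$$\Delta(x,x',y,q)=\frac{\Psi(x',y,q)-\Psi(x,y,q)}{x'-x}.$$
Changing $x$ alone changes the true rotations by $O(|x'-x|)$. It changes no true translation component except $\Phi_j$ for $j\ge6$. Also $d(X,X')\gtrsim|x'-x|$. Subsection D therefore gives the first of the following facts, and (8) gives the second.

**(P)** Suppose that two states in $\Omega$ differ only in $x$, that $|x'-x|\le\sigma$, and that $|x'-x|\,|\Delta(x,x',y,q_j)|\le\tau$ for $6\le j\le k$. Then $\mathcal L(\theta)+\mathcal L(\theta')\gtrsim|x'-x|^2$.

**(Q)** There is a small fixed $\rho\in(0,1]$ with the following property. For $|x|,|x'|,|y|\le\rho$ and any interval $I\subset[-\rho,\rho]$, the points $q$ of the box with $\Delta\in I$ have volume $\gtrsim|I|$.

For (Q), note that $\Delta=0$ and $\nabla_q\Delta\ne0$ at the origin, so $\Delta$ can replace one component of $q$ as a coordinate.

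*Shifting along the weak direction.* Take $|x|\le\rho/2$, $|y|\le\rho$ and $x'=x+\rho\sigma/2$. For $k=5$, integrating (P) gives $V_5\gtrsim\sigma^2$. The same bound follows for $k<5$, since discarding data cannot help.

For $k=6$, require in addition that $|\Delta|\le\rho\tau/\sigma$. By (Q), these states have volume $\gtrsim\tau/\sigma$. Hence
$$V_6\gtrsim\sigma\tau .$$

For $k=7$, consider each dyadic $r$ with $\tau/\rho\le r\le c\min(\sigma,\sqrt\tau)$, where $c$ is small. Let $E_r$ be the set of states with $|x|\le\rho/2$, $|y|\le\rho$ and
$$\Delta(x,x+r,y,q_j)\in\Big[\frac{\tau}{2r},\frac{\tau}{r}\Big]\qquad(j=6,7).$$
Its volume is $\gtrsim(\tau/r)^2$. By (P), the integrals of $\mathcal L$ over $E_r$ and over its shift by $r$ add up to $\gtrsim\tau^2$.

On both sets, $\Psi_x(\cdot,y,q_6)=\Delta+O(r)$ lies in $[\tau/(4r),\,2\tau/r]$. Each state is thus used for at most four values of $r$. Since $\min(\sigma,\sqrt\tau)/\tau\ge\sqrt{\sigma/\tau}$, there are at least $\frac12\log_2(\sigma/\tau)-C$ values of $r$. Together with (5), this gives
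$$V_7\gtrsim\tau^2\log(e\sigma/\tau).$$

*Reflecting across the fold.* By (8), $\Delta_x=\Delta_{x'}=\Psi_{xx}/2\ne0$ at the origin. The equation $\Delta=0$ therefore defines a smooth function $x'=\iota(x,y,q)$, with $\iota=0$ and $\iota_x=-1$ at the origin.

Choose $\rho_1\le\rho/3$ and a small neighbourhood of $(y,q)=0$ on which
$$|\iota(0,y,q)|\le\rho_1/2,\qquad-2\le\iota_x\le-\tfrac12\quad\text{for }|x|\le\rho_1 .$$
Then $|\iota|\le\rho$. The function $x-\iota$ has slope between $3/2$ and $3$, and its range covers $[-\rho_1,\rho_1]$. Consequently the states with
$$x-\iota(x,y,q_6)\in[\rho_1\sigma/2,\ \rho_1\sigma]$$
have volume $\gtrsim\sigma$. On this set, replacing $x$ by $\iota(x,y,q_6)$ is injective and changes volumes by a factor of at most two.

For $k=6$, the paired states have identical true translations. Integrating (P) gives
$$V_6\gtrsim\sigma^3 .$$
For $k=7$, require also that $|\Delta(x,\iota(x,y,q_6),y,q_7)|\le\rho\tau/\sigma$. By (Q), this retains a fraction $\gtrsim\tau/\sigma$ of the volume, so
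$$V_7\gtrsim\sigma^2\tau .$$
This completes the proof of Theorem 1. ∎

## IV. Exact covariance for accurate translations

We now identify the constant when translations are much more accurate than rotations. Write the translation covariances as $\tau^2\Gamma_A$ and $\tau^2\Gamma_B$, with $\Gamma_A,\Gamma_B$ fixed. Put $m_i=Q_it$ and
$$g_i=\begin{pmatrix}R\bar b_i\times m_i\\ m_i-t\end{pmatrix},\qquad s_i=m_i^\top(\Gamma_A+R\Gamma_BR^\top)m_i,\qquad J=\sum_{i=1}^k\frac{g_ig_i^\top}{s_i}.$$
Here $g_i$ is the gradient of the leg residual in $z$, and $\tau^2s_i$ is its first-order variance.

By (6), no nonzero twist is annihilated by all motions. Analyticity then shows that $J$ is almost surely invertible for $k\ge6$. First-order propagation thus predicts the covariance $\tau^2J^{-1}$ from six motions on. For fixed $\sigma$, Theorem 1 shows that no estimator has worst-case mean squared error $O(\tau^2)$ when $k=6$ or $7$. From nine motions on, the prediction is asymptotically exact and cannot be improved.

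**Theorem 2.** *Fix $k\ge9$ and $X$ in the interior of $\mathcal X$. Then $\mathbb E[J^{-1}]$ is finite, and the following hold.*

*(i) There is an estimator using only translations for which $\tau^{-2}\,\mathbb E[\hat z\hat z^\top]\to\mathbb E[J^{-1}]$ as $\tau\to0$.*

*(ii) Let $\tau/\sigma\to0$ with $\sigma\le1$. For any estimators using all the data, any positive definite $W$, and any neighbourhood $\mathcal N$ of $X$,*
$$\liminf\ \sup_{X'\in\mathcal N}\ \tau^{-2}\,\mathbb E_{X'}[\hat z^\top W\hat z]\ge\operatorname{tr}\big(W\,\mathbb E[J^{-1}]\big),$$
*where $\hat z$ is the error relative to $X'$.*

*Proof.* Constants may depend on $k$.

(i) Let $\tilde X$ be the eight-motion estimate of Section III-C. Estimate $s_i$ by substituting $\tilde R$ for $R$ and $\tilde Rb_i+\tilde t-a_i$ for $m_i$. Clip the result $\hat s_i$ to $[2\kappa,2L^2]$, an interval that contains $s_i$. Let $\hat X$ minimize $\sum_iF(X';a_i,b_i)^2/\hat s_i$ over $\mathcal X$.

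As before, the noise-free leg residuals of $\hat X$ are at most $\varepsilon=CN^2\tau$. For $k\ge9$ and $\eta=\infty$, the bound in Lemma 2 is $O((\varepsilon/r)^3)$. Hence $\hat z/\tau$ is bounded in $L^{5/2}$.

Realize the translation noise as $\tau$ times fixed Gaussian vectors. Then $\hat s_i\to s_i$ in probability, and
$$F(\hat X;a_i,b_i)=g_i\cdot\hat z+\tau e_i+O_P(\tau^2),$$
where, given the motions, the $e_i$ are independent $N(0,s_i)$. The normal equations hold with probability tending to one, and give
$$\hat z/\tau\to-J^{-1}\sum_ig_ie_i/s_i$$
in probability. The limit is conditionally centred with covariance $J^{-1}$. The $L^{5/2}$ bound gives convergence of the second moments and finiteness of their limit.

(ii) We construct a least favourable perturbation of the motions. Fix $\vartheta=(\omega,w)$, and let the true transformation be $X\oplus\tau\vartheta$. For a motion $A=(Q,a)$, with $b,m,g,s$ computed at $X$, put
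$$\dot a=\Gamma_Am\,\frac{g\cdot\vartheta}{s},\qquad\dot b=-\Gamma_BR^\top m\,\frac{g\cdot\vartheta}{s}.$$
The vector $\omega\times Rb+R\dot b+w-\dot a-Qw$ is orthogonal to $m$. It therefore equals $\gamma\times m$ for a unique $\gamma\perp m$, which is smooth in $A$. Define
$$A^\vartheta=(\exp(\tau[\gamma])Q,\ a+\tau\dot a).$$
Differentiating (1) shows that the corresponding camera translation is $b+\tau\dot b+O(\tau^2)$.

The map $A\mapsto A^\vartheta$ tends to the identity in $C^1$ on compact sets, so the image of $\mu$ tends to $\mu$ in total variation. For bounded losses we may thus, with error $o(1)$, generate the data from motions $A_i^\vartheta$ with $A_i\sim\mu$. We also reveal the unperturbed motions to the estimator, which can only help it.

The true rotations move by $O(\tau)=o(\sigma)$. In the noise coordinate $\xi/\sigma$, this change tends to the identity in $C^1$ on bounded sets away from the spheres $|\xi|=2\pi,4\pi,\dots$. The excluded region can be given arbitrarily small probability. Hence the law of the measured rotations is within $o(1)$, in total variation, of one that does not depend on $\vartheta$.

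After centring and division by $\tau$, the measured translations converge in total variation to Gaussian vectors with means $(\dot a_i,\dot b_i)$ and covariance $\operatorname{diag}(\Gamma_A,\Gamma_B)$. This is a linear model in $\vartheta$ with information matrix $J$, since
$$\dot a^\top\Gamma_A^{-1}\dot a+\dot b^\top\Gamma_B^{-1}\dot b=(g\cdot\vartheta)^2/s .$$

Give $\vartheta$ the prior $N(0,\lambda I)$, and truncate the loss $\tau^{-2}\hat z^\top W\hat z$ at a level $T$. The prior mass outside $\mathcal N$ tends to zero. Writing $\hat X=X\oplus\tau\hat\vartheta$, the truncated loss equals
$$\min\big(T,(\hat\vartheta-\vartheta)^\top W(\hat\vartheta-\vartheta)\big)+o(1),$$
uniformly in $\hat X$ for each $\vartheta$. By dominated convergence, the lower limit in (ii) is at least the Bayes risk in the linear model.

In that model the posterior is Gaussian with covariance $(J+I/\lambda)^{-1}$. Its mean is the optimal estimate by Anderson's lemma, which states that the expectation of a symmetric loss with convex sublevel sets under a centred Gaussian cannot be decreased by a shift [17, Lemma 8.5]. Letting $T\to\infty$ and then $\lambda\to\infty$ proves (ii) by monotone convergence. ∎

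## V. Conclusion

In the noise model of [1], with random motions and a baseline bounded away from zero, the dependence of the covariance on rotation noise can be removed exactly when at least eight motions are available. Six motions leave an error of order $\sigma^3$ however accurate the translations are. Seven exact motions determine $X$ from translations alone, but for fixed rotation noise the best mean squared error is linear in $\tau$ rather than quadratic.

The gain requires relative translations that are more accurate than relative rotations. If the motions are computed from absolute poses, orientation errors also enter $a_i$ and $b_i$, and $\tau$ may be comparable to $\sigma$. The lower bounds assume that both sensors have noisy rotations and that the motions are identically distributed, so they do not cover individually designed motions. The constants in Theorem 1 depend on $\mu$ and have not been optimized. Finally, our estimators involve a global minimization in six dimensions, and we have not tested them experimentally. A solver for the 20-solution minimal problem would be a natural way to initialize them.

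## Appendix: Counting the solutions for six motions

We prove Proposition 1. Represent $R$ by a complex quaternion $[q]\in\mathbb P^3$ with $\langle q,q\rangle\ne0$, where $\langle\cdot,\cdot\rangle$ is the standard bilinear form. Put $n=qb-aq=(Rb-a)q$. Then
$$\langle q,n\rangle=0,\qquad2\langle q,q\rangle F=\langle n,n\rangle+2\langle tq,n\rangle .$$
For such $q$, the map $t\mapsto tq$ identifies $\mathbb C^3$ with $\mathbb C^4/\mathbb Cq$.

Consider the rank-four bundle
$$\mathcal E=\mathcal O(-2)\ \oplus\ \big(\mathbb C^4/\mathcal O(-1)\big)\otimes\mathcal O(-1)$$
on $\mathbb P^3$, whose elements we write as $(\lambda\,q\otimes q,\ p\otimes q)$. Its bundle of lines $\mathbb P(\mathcal E)$ is a smooth projective sixfold. It contains $SO(3,\mathbb C)\times\mathbb C^3$ as the open set $\lambda\langle q,q\rangle\neq0$. Each pair $(a,b)$ defines a section
$$\lambda\langle n,n\rangle+2\langle p,n\rangle$$
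of $\mathcal O_{\mathbb P(\mathcal E)}(1)$, which cuts out the leg equation on that open set.

These sections have no common zero. For every $q\ne0$, the vector $n=qb-aq$ sweeps all of $q^\perp$ as $(a,b)$ varies. This is clear if $q$ is invertible. Otherwise, identify quaternions with $2\times2$ matrices and reduce to $q=\operatorname{diag}(1,0)$, for which $n$ has an arbitrary first row and first column. If the section vanishes for all $n\in q^\perp$, its linear and quadratic parts vanish separately. The linear part gives $p\in\mathbb Cq$. The quadratic part gives $\lambda=0$, because $\mathbb C^4$ has no three-dimensional isotropic subspace.

A generic section therefore lowers the dimension of any given subvariety. So six generic sections meet in a finite set that avoids both the boundary and the divisor $t\cdot t=0$.

Away from that divisor, the variety of all solutions $(X,a_1,b_1,\dots,a_6,b_6)$ is smooth, since $\nabla_aF\cdot\nabla_aF=t\cdot t$ on it. Generic smoothness of its projection to the data shows that the solutions are simple.

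Their number is the degree of $c_1(\mathcal O_{\mathbb P(\mathcal E)}(1))^6$, which is the degree-three part of the Segre class $c(\mathcal E)^{-1}$ [19, §§3.1–3.2]. With $H$ the hyperplane class,
$$c(\mathcal E)=(1-2H)\,\frac{(1-H)^4}{1-2H}=(1-H)^4 .$$
The coefficient of $H^3$ in $(1-H)^{-4}$ is $\binom63=20$. ∎

This agrees with a computer-algebra result in [13]. The compactification of $SE(3)$ used there has degree 40 and a vertex of multiplicity 20, and the leg equations (2) are hyperplanes through that vertex.
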